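# Converting Online Algorithms for σ-Sparse Linear Programs into Local Ones Can Require $2^{\Omega(\sigma^2)}$ Probes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The LOCO algorithm of London, Chen, Vardi and Wierman converts a neighborhood-dependent online algorithm for a convex program into a local computation algorithm (LCA) of the same quality. With $m$ variables, $n$ constraints and sparsity $\sigma$, it uses $2^{O(\sigma^2)}\log(n+m)$ messages per query. We show that no method can improve the exponent $\sigma^2$ in general. For fixed $\epsilon>0$, every $R\ge1$ and all large $\sigma$, we construct linear programs of size $R^2\sigma^{O(\sigma^2)}$ that have a $(1+\epsilon)$-competitive online algorithm of this kind, but on which every $R$-approximate LCA needs $2^{\Omega(\sigma^2)}$ probes. The exponent does drop for classes of programs that are closed under lifts, such as network utility maximization. There, an online algorithm that is competitive in every arrival order can be converted deterministically with $2\sigma^\sigma$ probes or $\sigma-1$ rounds, keeping the ratio it has on programs up to $\sigma$ times larger. Some such classes still require $2^{\Omega(\sigma)}$ probes and $\Omega(\sigma)$ rounds.**

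## I. Introduction

This paper determines how the cost of making an online optimization algorithm local depends on the sparsity of the problem.

A *local computation algorithm* (LCA) [2] returns any requested coordinate of a solution after inspecting a small part of the input. London, Chen, Vardi and Wierman [1] brought this model to convex optimization. They start from an online algorithm in which each decision depends only on earlier decisions for neighboring variables. Their algorithm, LOCO, simulates it in a random order and inherits its ratio, using $2^{O(\sigma^2)}\log(n+m)$ messages per query [1, Theorem 1]. Here $\sigma$ bounds the number of nonzero entries in each row and column of the constraint matrix.

The factor $2^{O(\sigma^2)}$ dominates even for moderate $\sigma$, and there are reasons to hope that it is an artifact. For several graph problems, a similar exponential factor was later replaced by a polynomial. Convex programs offer additional freedom, since their solutions can be averaged. Moreover, the square enters only because the analysis passes to the dependency graph, whose degree can be about $\sigma^2$.

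We show that the factor is nevertheless necessary, including the square, even if the LCA may be far less accurate than the online algorithm. We also identify a common structural property under which averaging does remove the square.

### A. Summary of Contributions

Throughout, online algorithms are deterministic, neighborhood-dependent and competitive in every arrival order (Section II).

1) We construct linear programs of sparsity at most $\sigma$ that have a $(1+\epsilon)$-competitive online algorithm, but on which a prescribed approximation ratio $R$ requires $2^{\Omega(\sigma^2)}$ probes and $\Omega(\sigma^2)$ rounds (Theorem 1). The LCA may be adaptive and randomized, may probe anywhere, and may know the matrix. For fixed $R$ we have $\log(n+m)=O(\sigma^2\log\sigma)$, so no general conversion costs $2^{o(\sigma^2)}\operatorname{polylog}(n+m)$.
2) We extend this bound to packing constraints, provided that the utilities may be affine with negative constant terms (Corollary 2).
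3) For classes closed under lifts, we give a deterministic conversion with $2\sigma^\sigma$ probes or $\sigma-1$ rounds, independent of $n$ and $m$. Its ratio is that of the online algorithm on a program at most $\sigma$ times larger (Theorem 7).
4) We show that, over such classes, this number of rounds is optimal up to a constant factor. The exponent of the probe bound is optimal up to a factor $O(\log\sigma)$ (Theorem 8).

The hard programs are built for the purpose and have large coefficients. They limit general conversions, and give no lower bound for throughput maximization itself.

### B. Related literature

Random ranks were introduced by Nguyen and Onak [4]. Mansour et al. [5] and Reingold and Vardi [6] developed them into a general conversion of online algorithms, which [1], [3] carried over to convex programs. Reingold and Vardi show that exponential dependence on the degree $d$ is inherent in this simulation technique. That does not constrain other algorithms, and for maximal independent set polynomial dependence is indeed possible [8], [9]. Even, Medina and Ron [7] give a deterministic simulation with $d^{O(d^2)}\log^* m$ probes. Thus the logarithmic factor of LOCO is known to be avoidable for fixed $\sigma$, and we concentrate on $\sigma$.

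The known lower bounds for related approximation problems are much smaller than exponential. Constant-factor approximation of fractional matching needs $\Omega(\log d/\log\log d)$ rounds [10]. This bound also underlies the separation of sequential from non-signaling algorithms in [12]. Near-maximum matching needs $d^{\Omega(1/\epsilon)}$ probes [13], and non-adaptive LCAs need $d^{\Omega(\log d/\log\log d)}$ probes for a constant factor [14]. Packing and covering LPs with coefficients of bounded ratio cannot give an exponential bound, since $\operatorname{polylog} d$ rounds approximate them [11]. Round bounds linear in $d$ are known for maximal fractional and integral matching [15], [16], but maximality is not a convex condition. We know of no earlier exponential probe bound, or linear round bound, for approximating convex programs that have a competitive online algorithm.

Several of our ingredients are classical. The counting in Claim 5 is a variant of the argument for increasing paths in edge-ordered graphs [17]. Lemma 3 is a randomized block sensitivity argument in the spirit of [18]. Lifts entered distributed computing with Angluin [19], and Polishchuk and Suomela [20] break symmetry by working in a double cover. Averaging is used to derandomize and dequantize distributed LP algorithms in [10], [12]. Gao et al. [21] run an online LP algorithm on duplicated variables and average the copies, in order to gain accuracy.

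## II. Sparse Convex Programs

### A. Model

We consider programs with $m$ variables and $n$ constraints of the form

$$\max_x\ \sum_{i=1}^m f_i(x_i)\quad\text{subject to}\quad A^Tx\le c,\quad \underline x\le x\le\bar x,$$

where each utility $f_i$ is concave. The entries of $A$ may have either sign. The *sparsity* is the largest number of nonzero entries in a row or column of $A$. Two variables are *neighbors* if they occur in a common constraint, and this relation defines the *dependency graph*. The *data* of a variable consist of its name, its utility, its own bounds, and the constraints of $A^Tx\le c$ in which it occurs. All algorithms know $n$ and $m$.

### B. Online and local algorithms

An *online algorithm* receives the variables one at a time and fixes each value on arrival. Following [6] and [1, footnote 3], it must be *neighborhood-dependent*: the value is a function of the variable's data and of the sequence of data and values of its earlier neighbors.

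An *LCA* receives the name and data of a variable and returns a value for it. It may *probe* any variables, adaptively, to learn their data. Different queries share a random string and nothing else. For each random string, the answers to all queries form the output vector.

A *distributed algorithm* has a processor at each variable. The processors share a random string and exchange messages of any size along the dependency graph in synchronous rounds.

### C. Performance metrics

An online algorithm is *$h$-competitive* on a class of programs if, for every program in the class and every order, its final vector is feasible and has value at least $\mathrm{OPT}/h$.

An LCA *has ratio $R$ with $q$ probes* if, on every program in the class, the following holds with probability at least $2/3$: the output is feasible, its value is at least $\mathrm{OPT}/R$, and no query makes more than $q$ probes. Ratios of distributed algorithms are defined in the same way.

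Every other variable that a query consults must send at least one message. Probe lower bounds therefore apply to the per-query message complexity of [1].

## III. A Lower Bound for Local Convex Optimization

### A. An overview of the construction

A *skeleton* is a bipartite graph between $N$ *agents* of degree $3$ and $3N/D$ *hubs* of degree $D\ge2$. We write $a\in g$ if agent $a$ is adjacent to hub $g$. The *distance* between two agents is half their distance in the skeleton.

Fix integers $L\ge7$ and $M\ge2$. An instance is specified by an arbitrary set $Z$ of *throttled* agents. Put $u_a=1$ for $a\in Z$ and $u_a=M^L$ otherwise. Agent $a$ owns a variable $x_a\in[0,u_a]$, and the objective is $\sum_a x_a/u_a$, which is at most $N$.

To see the idea, suppose that the constraints are

$$x_a\le M\Big(1+\sum_{b\in g,\ b\ne a}x_b\Big)\qquad\text{for all hubs } g \text{ and all } a\in g. \tag{1}$$

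An agent can take the value $M^{\ell+1}$ once each of its three hubs contains an agent of value $M^\ell$. If $L$ is a small fraction of $D$, most agents reach their upper bounds in any arrival order. On the other hand, a single weak hub holds an agent down. So an agent can be held down by throttling only a $2^{-T}$ fraction of the agents at distance $T=\Theta(L)$ from it. An LCA must rule this out before it returns a large value.

The constraints (1) have $D$ variables each, so they give only $2^{\Omega(\sigma)}$. To reach $2^{\Omega(\sigma^2)}$ we imitate them with sparsity $O(\sqrt D)$, using auxiliary *relay* variables. Two difficulties arise. An agent must not be able to support itself through the relays. Also, the adversary may present the relays before there is anything to relay. We therefore make every agent own relays, and let the agents that arrive late serve those that arrive early.

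*Step 1) Choosing parameters:* Given $\epsilon\in(0,1]$, $R\ge1$ and a large integer $\sigma$, set

$$\eta=\epsilon/20,\qquad K=\lceil 2/\eta^2\rceil,\qquad M=\max\{\sigma,\lceil 2R\rceil\}.$$

By Bertrand's postulate, there is a prime $s$ with $\sigma/(2K+28)\le s\le\sigma/(K+14)$. Set $D=s^2$ and $L=\lfloor\eta s^2\rfloor$. We take $\sigma$ large enough that $\eta s\ge1$ and $L\ge7$.

Let $F\subseteq\mathbb F_s\times\mathbb F_s$ be a union of $K$ perfect matchings that meets $C'\times C$ whenever $|C'|,|C|\ge\eta s$. Lemma 4 provides such an $F$.

*Step 2) Writing the constraints:* Label the agents of each hub by the points $(r,p)\in\mathbb F_s^2$. We call $r$ the agent's *team* and $p$ its *seat* in that hub. For each of its hubs, agent $a$ owns two relays $y,z\in[0,M^L+u_a]$ of zero utility. Thus $a$ owns seven variables, and the upper bound of any one of them reveals $u_a$.

In each hub, indexing variables by the labels of their owners, we impose for all $(r,p)$

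$$y_{r,p}\le M\Big(1+\sum_{p'}x_{r,p'}\Big), \tag{2}$$

$$z_{r,p}\le M\Big(1+\sum_{r'\ne r}\ \sum_{p':(p',p)\in F}y_{r',p'}\Big), \tag{3}$$

$$x_{r,p}\le M\Big(1+\sum_{p'\ne p}x_{r,p'}+\sum_{p'}z_{r,p'}\Big). \tag{4}$$

For every hub and every affine line of $\mathbb F_s^2$ we also add a *line constraint*: the $7s$ variables owned by the agents on the line sum to at most $14sM^L$. Line constraints follow from the bounds. Their only role is to make any two variables whose owners share a hub into neighbors. Call the resulting program $P_Z$.

*Step 3) Defining the online algorithm:* An agent *arrives* when the first of its variables does. Write $b\prec a$ if $b$ arrives before $a$. An agent is *late* if, in one of its hubs, fewer than $\eta s$ of its teammates arrive after it. It is *active* if it is neither late nor throttled.

Each agent receives a *level*

$$\ell_a=\begin{cases}\min\Big\{L,\ 1+\min\limits_{g\ni a}\ \max\limits_{b\in g,\ b\prec a}\ell_b\Big\}&\text{if $a$ is active,}\\ 0&\text{otherwise.}\end{cases} \tag{5}$$

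Here and below, the maximum of an empty set is $0$. Algorithm 1 extends the levels to all variables and turns them into values.

**Algorithm 1: Online algorithm for $P_Z$**

> When agent $a$ arrives, assign levels to its seven variables.
>
> - The level of $x_a$ is $\ell_a$.
> - In a hub where $a=(r,p)$, the level of $y_{r,p}$ is the maximum of $\ell_b$ over the agents $b\prec a$ of team $r$.
> - In that hub, the level of $z_{r,p}$ is the maximum of $\ell_b$ over the agents $b\prec a$ that lie in a team $r'\ne r$ and satisfy $b\prec(r',p')$ for some $(p',p)\in F$.
>
> Let $\theta_a\in[0,\eta)$ encode these seven levels through a fixed injection. A variable of $a$ with level $j$ receives the value $M^j-\theta_a$ when it is presented.

### B. Analysis of the construction

**Theorem 1.** *For every $\epsilon\in(0,1]$ there are $\gamma>0$ and $\sigma_0$ with the following property. For all $\sigma\ge\sigma_0$ and $R\ge1$ there is a class of linear programs, with a common constraint matrix of sparsity at most $\sigma$ and with $n+m\le R^2\sigma^{O(\sigma^2)}$, such that:*

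*(a) the class has a $(1+\epsilon)$-competitive online algorithm;*

*(b) every LCA with ratio $R$ needs at least $2^{\gamma\sigma^2}$ probes, and every distributed algorithm with ratio $R$ needs at least $\gamma\sigma^2$ rounds.*

**Corollary 2.** *Theorem 1 also holds with $A\ge0$, $c\ge0$ and $\underline x=0$, if the utilities may be affine functions with negative constant terms.*

For fixed $\epsilon$ and fixed $R\ge1+\epsilon$, both bounds are tight up to the value of $\gamma$. LOCO uses $2^{O(\sigma^2)}$ probes on these programs. For rounds, color the dependency graph with $O(\sigma^2)$ colors in $O(\sigma^2+\log^*m)$ rounds [22], and run the online algorithm one color class at a time.

We state the core lemma in a form that also serves Section IV. Consider programs $(P_Z)_Z$ on a fixed skeleton, with the variables $x_a\in[0,u_a]$, possibly further variables, and the objective $\sum_a x_a/u_a$. They form a *hub family* if the following conditions hold.

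- **(H1)** The set of variables, $A$ and $c$ do not depend on $Z$. Each variable is owned by an agent $a$, and its data depend on $Z$ only through $u_a$. The owners of neighboring variables share a hub.
- **(H2)** $\mathrm{OPT}(P_\emptyset)=N$.
- **(H3)** Let $a\in g$ and $t\ge1$. If a feasible solution has $x_b\le t$ for all $b\in g$ other than $a$, then it has $x_a\le M^6t$.

Put $T=\lfloor(L-1)/6\rfloor$. A skeleton is *suitable* if its girth exceeds $4T$ and $N\ge20\lceil6R\rceil^2(3D)^{2T}$.

**Lemma 3.** *Let $M\ge2R$. On a hub family with a suitable skeleton, every LCA with ratio $R$ needs more than $2^T/10$ probes, and every distributed algorithm with ratio $R$ needs at least $T$ rounds.*

**Lemma 4.** *The set $F$ of Step 1 exists. For all $D\ge2$, $T\ge1$ and $R\ge1$ there is a suitable skeleton with $N\le R^2D^{O(T)}$.*

Both lemmas are proved in the Appendix. The next two statements handle the online algorithm.

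**Claim 5.** *For any skeleton, any arrival order and any set of active agents, rule (5) leaves at most $3NL/D$ active agents below level $L$.*

*Proof.* Let $a$ be active with $\ell_a<L$, and let $g$ attain the inner minimum in (5). All earlier agents of $g$ have level at most $\ell_a-1$. So $a$ is the first agent of level $\ell_a$ in $g$, and the pair $(g,\ell_a)$ determines $a$. There are $3N/D$ hubs and fewer than $L$ possible levels. □

**Lemma 6.** *Algorithm 1 is neighborhood-dependent and is $(1+\epsilon)$-competitive on every $P_Z$.*

*Proof.* *Neighborhood dependence.* If a variable of agent $b$ has value $v$, then $\theta_b=\lceil v\rceil-v$. So this one value reveals all seven levels of $b$. By the line constraints, an arriving variable of $a$ sees which agents of the three hubs of $a$ have arrived, and it sees all their levels. If $a$ has already arrived, the variable reads its own level from $\theta_a$.

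Otherwise, the variable learns from its upper bound whether $a$ is throttled. It learns whether $a$ is late by counting the teammates that have arrived. It can then compute $\ell_a$ and the levels of the $y$ relays.

To compute the level of $z_{r,p}$, consider each $(r',p')$ with $r'\ne r$ and $(p',p)\in F$. We need the largest level in team $r'$ among the agents that precede both $a$ and $(r',p')$. If $(r',p')$ has arrived, this is the level of $y_{r',p'}$. If not, it is the largest level among the arrived agents of team $r'$.

Hence the algorithm uses only the variable's own name and bound, and the names and values of its earlier neighbors.

*Feasibility.* All values lie in $(0,M^L]$, and throttled agents have $x_a\le1$. So the bounds and the line constraints hold.

A variable of level $j$ has a value in $(M^j-1,M^j]$. Hence a constraint among (2)–(4) whose left variable has level $j$ is satisfied if $j\le1$, or if some variable on its right has level at least $j-1$.

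For (2), this condition holds by definition. For (3), suppose that the level of $z_{r,p}$ is attained by $b$, with $b\prec(r',p')$ as in Algorithm 1. Then $y_{r',p'}$ occurs on the right and has level at least $\ell_b$.

For (4), let $a=(r,p)$ have $\ell_a\ge2$. By (5), the hub contains an agent $b\prec a$ with $\ell_b\ge\ell_a-1\ge1$. Both $a$ and $b$ have positive level, so both are active. If $b$ is in team $r$, then $x_b$ occurs on the right of (4) and we are done.

Suppose instead that $b$ is in a team $r'\ne r$. Let $C'$ be the set of seats of team $r'$ that arrive after $b$, and let $C$ be the set of seats of team $r$ that arrive after $a$. Neither agent is late, so $|C'|,|C|\ge\eta s$. Choose $(p',p'')\in F\cap(C'\times C)$. Then

$$b\prec(r',p')\qquad\text{and}\qquad b\prec a\prec(r,p'').$$

Thus $z_{r,p''}$ has level at least $\ell_b$, and it occurs on the right of (4).

*Value.* There are $3N/s$ teams, and each makes $\lceil\eta s\rceil\le2\eta s$ agents late. So at most $6\eta N$ agents are late. By Claim 5, at most $3\eta N$ active agents are below level $L$. Every other agent is throttled or has level $L$, and contributes at least $1-\eta$. The value is therefore at least

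$$(1-9\eta)(1-\eta)N\ge(1-\epsilon/2)N\ge\frac{N}{1+\epsilon}.\qquad\square$$

*Proof of Theorem 1.* Take a suitable skeleton from Lemma 4, and let the class consist of $P_Z$ for all sets $Z$. Part (a) is Lemma 6.

We next check the sparsity. Constraints (2), (3), (4) and the line constraints have at most $s+1$, $1+K(s-1)$, $2s$ and $7s$ variables, respectively. Every variable lies in $3(s+1)$ line constraints. In addition, an $x$ variable lies in $6s$ constraints, a $y$ variable in at most $1+K(s-1)$, and a $z$ variable in $s+1$. All row and column counts are thus less than $(K+14)s\le\sigma$. Since $m=7N$, $n\le\sigma m$ and $D,T\le\sigma^2$, the size bound follows.

Condition (H1) holds by construction. Setting every variable to $M^L$ gives (H2).

For (H3), note that each right side in (2)–(4) has at most $\sigma-1$ variables. If they are all at most $t'\ge1$, the left side is at most $M\sigma t'\le M^2t'$. Now let $a=(r,p)$, and suppose that $x_b\le t$ for all other agents of the hub. Then (2) gives $y_{r',p'}\le M^2t$ for all $r'\ne r$ and all $p'$. Next, (3) gives $z_{r,p'}\le M^4t$ for all $p'$. Finally, (4) gives $x_a\le M^6t$.

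Lemma 3 now applies. Since $T=\Omega(\epsilon^5\sigma^2)$, it gives (b). □

### C. Packing constraints

Algorithm 1 may rely on a relay that has not yet arrived, so only its final vector is guaranteed to be feasible. The packing version removes this feature. When $A\ge0$, every partial solution is feasible with the missing variables set to zero.

*Proof of Corollary 2.* Start from the class of Theorem 1 for ratio $2R$, and let $U=2M^L$. Form $P'_Z$ from $P_Z$ as follows.

- For each variable $v$ of each agent $a$, add a variable $v'\in[0,U+u_a]$ and the constraint $v+v'\le U$.
- Replace each variable $w$ on the right of (2)–(4) by $U-w'$.
- Add the primed variables of the agents on each line to the left side of its line constraint.
- Writing $\xi_v=U-v-v'\ge0$, maximize $\sum_ax_a/u_a-N\sum_v\xi_v$.

The matrix and right-hand sides are now nonnegative, and the objective is separable and affine. Line constraints have $14s$ variables, and column counts grow by at most one. So the sparsity is still at most $\sigma$. Setting $v'=U-v$ shows that $\mathrm{OPT}(P_Z)\le\mathrm{OPT}(P'_Z)$, and clearly $\mathrm{OPT}(P'_Z)\le N$.

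For (a), run Algorithm 1 with $v'=U-v$, where an agent arrives with the first of its fourteen variables. The bound and value of $v'$ reveal those of $v$, so Lemma 6 carries over.

For (b), consider a feasible solution of $P'_Z$ with value at least $\mathrm{OPT}(P'_Z)/R\ge0$. It has $\sum_v\xi_v\le1$. Each modified constraint (2)–(4) therefore gives

$$v\le M\Big(1+\sum_w(w+\xi_w)\Big)\le M\Big(2+\sum_w w\Big).$$

Halving the unprimed variables yields a feasible solution of $P_Z$ with value at least $\mathrm{OPT}(P_Z)/(2R)$. A probe to $v'$ can be simulated by a probe to $v$, and the processor of $v'$ by that of $v$. So ratio $R$ on the new class gives ratio $2R$ on the old class at the same cost. □

## IV. Case Study: Classes Closed under Lifts

The online algorithm above exploits the particular wiring inside a hub. Many online algorithms keep their guarantees however the variables and constraints are wired together. For these, convexity allows a faster conversion.

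### A. Setup

A *link* $J$ is the set of all constraints that have a given support $S_J$. Suppose that each variable lies in at most $\alpha\ge2$ links and that each support has at most $\beta$ variables. For sparsity $\sigma\ge2$, we may take $\alpha,\beta\le\sigma$.

A *$k$-lift* of a program is specified by a permutation $\pi_{J,i}$ of $\mathbb Z_k$ for each link $J$ and each $i\in S_J$. It has a variable $(i,t)$ for every $i$ and every $t\in\mathbb Z_k$, with the utility and bounds of $i$. For every link $J$ and every $\tau\in\mathbb Z_k$, it has a copy of $J$ in which each variable $i$ is replaced by $(i,\pi_{J,i}(\tau))$.

A class is *lift-closed* if it contains all lifts of its members. Any class defined only by restricting the utilities, bounds, matrix entries, right-hand sides and sparsity is lift-closed. Network utility maximization with bounded sparsity, as formulated in [1], is an example.

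### B. Results

**Theorem 7.** *Suppose that a lift-closed class with parameters $\alpha,\beta$ has an $h(n,m)$-competitive online algorithm. Then it has a deterministic algorithm with ratio $h(\beta n,\beta m)$. This algorithm can be run as an LCA with at most $2\alpha^\beta$ probes, or as a distributed algorithm in $\beta-1$ rounds.*

**Theorem 8.** *For every $\epsilon\in(0,1]$, every sufficiently large $\beta$ and every $R\ge1$, there is a lift-closed class of linear programs with $\alpha=3$, supports of size $\beta$ and sparsity $3\beta$, such that:*

*(a) the class has a $(1+\epsilon)$-competitive online algorithm;*

*(b) ratio $R$ requires $2^{\Omega(\epsilon\beta)}$ probes and $\Omega(\epsilon\beta)$ rounds, even on the members with $n+m\le R^2\beta^{O(\beta)}$.*

For fixed $\epsilon$ and $R\ge1+\epsilon$, the class of Theorem 8 therefore has probe complexity $2^{\Theta(\beta)}$ and round complexity $\Theta(\beta)$.

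*Proof of Theorem 7.* Given $P$, number the variables of each support $S_J$ from $0$ in the order of their names, and let $p_J(i)$ be the number of $i$. Let $\hat P$ be the $\beta$-lift with

$$\pi_{J,i}(\tau)=\tau+p_J(i)\pmod\beta .$$

The data of $(i,t)$ can be computed from the data of $i$. Call $t\in\{0,\dots,\beta-1\}$ the *time* of $(i,t)$. The variables of any lifted link have distinct times.

Let $\hat x$ be the output of the online algorithm on $\hat P$ when the variables arrive in order of time, with ties broken by name. Return

$$x_i=\frac1\beta\sum_{t=0}^{\beta-1}\hat x_{(i,t)}.$$

The vector $x$ respects the bounds. Averaging the $\beta$ copies of any constraint shows that $x$ satisfies it. Copying a solution of $P$ to all times gives $\mathrm{OPT}(\hat P)\ge\beta\,\mathrm{OPT}(P)$. Hence, by concavity,

$$\sum_if_i(x_i)\ge\frac1\beta\sum_{i,t}f_i(\hat x_{(i,t)})\ge\frac{\mathrm{OPT}(\hat P)}{\beta\,h(\beta n,\beta m)}\ge\frac{\mathrm{OPT}(P)}{h(\beta n,\beta m)}.$$

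Every earlier neighbor of a lifted variable has a strictly smaller time. So the values at time $0$ need no communication, and those at time $t$ are known after round $t$. This gives $\beta-1$ rounds.

To compute $\hat x_{(i,t)}$, an LCA needs only the data of the variables that are reachable from $(i,t)$ along paths of decreasing time. A shortest such path never uses the same link in two consecutive steps, since the middle variable could be skipped. A path is determined by its times and its links. So the number of reachable variables is at most

$$1+\sum_{j=1}^t\binom tj\alpha(\alpha-1)^{j-1}=1+\frac{\alpha}{\alpha-1}(\alpha^t-1)\le2\alpha^t.$$

Summing over $t<\beta$ gives at most $2\alpha^\beta$ probes. □

*Proof of Theorem 8.* Set $D=\beta$, $L=\lfloor\epsilon\beta/6\rfloor$ and $M=\max\{\beta,\lceil2R\rceil\}$. Take the programs with variables $x_a\in[0,u_a]$, objective $\sum_ax_a/u_a$ and constraints (1), over all skeletons with hub degree $D$ and all sets $Z$.

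Each hub contributes $\beta$ constraints with one common support. So $\alpha=3$ is valid and the sparsity is $3\beta$. A lift of such a program is a program of the same form on a covering graph of its skeleton, so the class is lift-closed.

For (a), declare every unthrottled agent active and set $x_a=M^{\ell_a}$, with $\ell_a$ given by (5). This is neighborhood-dependent and respects the bounds. It satisfies (1), because either $\ell_a\le1$ or each hub of $a$ contains an earlier agent of level at least $\ell_a-1$. By Claim 5, all but at most $\epsilon N/2$ agents have $x_a=u_a$. The value is thus at least $N/(1+\epsilon)$.

For (b), fix a suitable skeleton from Lemma 4. Conditions (H1) and (H2) hold as before. Condition (H3) holds because $M(1+(\beta-1)t)\le M^2t$ for $t\ge1$. Apply Lemma 3 with $T=\Theta(\epsilon\beta)$. □

## V. Concluding Remarks

We have shown that the exponent $\sigma^2$ in the general guarantee of LOCO is optimal among all local computation algorithms, and that allowing any fixed loss in the approximation ratio does not help. For lift-closed classes, a cyclic lift can replace the random ranks. The worst-case cost of conversion then falls to $\Theta(\sigma)$ rounds.

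Two questions remain open. First, for lift-closed classes in which a variable may lie in many links, our probe bounds are $2^{\Omega(\sigma)}$ and $2^{O(\sigma\log\sigma)}$, and we have not closed this gap. Second, our lifts keep constraints with the same support together, and Theorem 8 relies on this. Classes that are closed under lifting each constraint separately are covered by Theorem 7, but they may admit a still faster conversion.

## Appendix

### A. Proof of Lemma 3

Let $B=(3D)^T$, which bounds the number of agents within distance $T$ of any agent. Let $k=\lceil6R\rceil$.

*A random set that holds an agent down.* Given an agent $v$, define generations as follows. Generation $0$ is $\{v\}$, and $v$ chooses one of its three hubs uniformly. The other agents of that hub form generation $1$. For $1\le j<T$, each agent of generation $j$ chooses, uniformly and independently, one of the two hubs through which it was not reached. The other agents of the chosen hubs form generation $j+1$. Let $Z(v)$ be generation $T$.

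The skeleton is bipartite with girth above $4T$, so its ball of radius $2T$ around $v$ is a tree. An agent $b$ can therefore lie in $Z(v)$ only if it is at distance exactly $T$ from $v$ and all $T$ choices along the unique path lead to it. Hence

$$\Pr[b\in Z(v)]\le2^{-T}. \tag{6}$$

Now let $Z\supseteq Z(v)$, and take any feasible solution of $P_Z$. Agents $b$ of generation $T$ have $x_b\le1$. By (H3) and downward induction, agents $b$ of generation $j$ have $x_b\le M^{6(T-j)}$. In particular,

$$x_v\le M^{6T}\le M^{L-1}. \tag{7}$$

*The algorithm on $P_\emptyset$.* Suppose that an algorithm has ratio $R$ with at most $2^T/10$ probes, or with fewer than $T$ rounds. Call a random string *good* if the algorithm meets its guarantee on $P_\emptyset$ with that string. Fix a good string.

Call an agent $v$ *heavy* if the output on $P_\emptyset$ has $x_v>M^{L-1}$. By (H2), the output has value at least $N/R$. Agents that are not heavy contribute at most $N/M\le N/(2R)$ in total, and each heavy agent contributes at most $1$. So at least $N/(2R)$ agents are heavy.

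For an LCA, let $Q(v)$ consist of $v$ and the owners of the variables probed when $x_v$ is queried on $P_\emptyset$. For a distributed algorithm, let $Q(v)$ be the set of agents within distance $T-1$ of $v$. In both cases $|Q(v)|\le B$, and at most $2^T/10$ members of $Q(v)$ are at distance exactly $T$ from $v$. By (H1), if $Z\cap Q(v)=\emptyset$, then the algorithm returns the same $x_v$ on $P_Z$ as on $P_\emptyset$.

*A random instance.* Choose agents $v_1,\dots,v_k$ uniformly and independently. For each $i$, independently draw $Z_i$ from the distribution of $Z(v_i)$, and let $Z=\bigcup_iZ_i$. This distribution does not depend on the algorithm's random string. For our fixed good string, consider three events.

1) No $v_i$ is heavy. This has probability at most $(1-\frac1{2R})^k\le e^{-3}<1/20$.
2) The first heavy $v_i$ has $Z_i\cap Q(v_i)\ne\emptyset$. Conditioning on $v_1,\dots,v_k$ and applying (6) bounds the probability by $1/10$.
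3) $Z_j\cap Q(v_i)\ne\emptyset$ for some $i\ne j$. This requires $v_j$ to be within distance $T$ of $Q(v_i)$, so the probability is at most $k^2B^2/N\le1/20$.

With probability at least $4/5$, none of these events occurs. The first heavy $v_i$ then has $Z\cap Q(v_i)=\emptyset$, so the algorithm returns $x_{v_i}>M^{L-1}$ on $P_Z$. By (7), its output is infeasible.

Good strings have probability at least $2/3$. By averaging, there is a fixed $Z$ on which the output is infeasible with probability at least $\frac23\cdot\frac45>\frac13$. This is a contradiction. □

The same proof covers algorithms that are always feasible, always respect the probe or round bound, and attain ratio $R$ only in expectation. For them, good strings have positive probability, and that already gives a contradiction.

### B. Proof of Lemma 4

Let $F$ be the union of $K$ independent uniform perfect matchings. Fix $C'$ and $C$ of size at least $\eta s$. One matching avoids $C'\times C$ with probability at most $(1-\eta)^{\eta s}\le e^{-\eta^2s}$. So $F$ avoids it with probability at most $e^{-2s}$. There are at most $4^s$ pairs $(C',C)$, and $4^se^{-2s}<1$. Hence the required $F$ exists.

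For the skeleton we use the theorem of Erdős and Sachs [23]: for all $d,\kappa\ge3$ there is a $d$-regular graph of girth at least $\kappa$ on at most $4d^\kappa$ vertices. Apply it with $d=3D$ and $\kappa=4T+1$, and pass to the bipartite double cover, whose girth is no smaller.

Split each left vertex into $D$ agents of degree $3$, and each right vertex into three hubs of degree $D$. A cycle after the splitting comes from a closed trail of the same length, so the girth still exceeds $4T$. This skeleton has at most $4D(3D)^{4T+1}$ agents.

Take the smallest number of disjoint copies for which $N\ge20\lceil6R\rceil^2(3D)^{2T}$. The result is suitable and has $N\le R^2D^{O(T)}$. □
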